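\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hw}{\hat{w}}

\title{A Short Regret Proof for Online Control of\\
Continuous-time Linear Systems with Adversarial Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $O(\sqrt{T}\log T)$ regret bound of Li, Dong, Chang, Wang and Zhang for sampled control of a continuous-time linear system under adversarial disturbances. We give a short, self-contained proof. It rests on one convolution formula for the state, which holds for the learner and for the comparator and can be written with any stabilizing gain. Three uses of this formula reduce the theorem to the usual inequality for projected gradient descent. The proof needs no Gronwall inequality, second derivatives, transfer matrices or online optimization with memory. It also covers discontinuous disturbances, and it gives $O(\sqrt{T})$ regret when the step size decreases with the lag. The printed theorem needs two corrections of normalization and hides a factor of the memory length; a scalar example shows that it fails without each of these readings.
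\end{abstract}

\section{Introduction}

A physical system evolves continuously, but a digital controller reads its state and changes its input only at sampling times. Li, Dong, Chang, Wang and Zhang~\cite{li} studied regret in this situation, with adversarial disturbances and convex costs. Their controller applies feedback at every sample and learns its parameters on a slower clock. Their main theorem bounds its regret against strongly stable linear policies by $O(\sqrt{T}\log T)$.

The proof in~\cite{li} takes thirteen lemmas. It bounds the state and two of its derivatives by induction and Gronwall's inequality, expands the state in transfer matrices, and splits the regret into four terms. One term is handled by online convex optimization (OCO) with memory, and another by a telescoping identity for the transfer matrices. This suggests a question:

\begin{center}
\textit{Can one estimate on the state replace these separate approximation arguments?}
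\end{center}

We show that it can. For every gain $F$, the system $\dot x=Ax+Bu+w$ is also the system
\[
\dot x=(A-BF)x+B(u+Fx)+w .
\]
If $F$ is stabilizing, the state is therefore a stable filter of $w+B(u+Fx)$, whatever policy produced $u$. We prove a sampled form of this fact and use it once for the learner and twice for the comparator. The only other ingredients are a short boundedness argument and the analysis of gradient descent. All three are proved here in full.

\section{Related Works}

\paragraph{Online Control}
Strong stability was introduced in~\cite{cohen}. Agarwal et al.~\cite{agarwal} treated adversarial disturbances in discrete time by a reduction to OCO with memory~\cite{anava}. The disturbance-action policies, the ideal cost and the form of the parameter that imitates a linear policy all come from~\cite{agarwal}.

\paragraph{Simplified Analyses in Discrete Time}
A stable system under a slowly changing policy behaves almost as if the current policy had always been used. We borrow this principle, which appears in various forms in~\cite{evendar,anava,hazan,lin}. Kumar, Dean and Kleinberg~\cite{kumar} simplify and sharpen~\cite{agarwal} through a theory of OCO with unbounded memory. Our decreasing step sizes are their exponentially weighted norm in another form. Xu~\cite{xu} reduces control to learning with switching costs, using the fact that the gap between two trajectories obeys the system's own dynamics; our comparison of trajectories is similar in spirit. The algorithms of~\cite{kumar,xu} differ from the one studied here. To use any of these analyses in our setting, one would still have to bound the motion between samples, relate a continuous comparator to a sampled system whose disturbances depend on the learner, and track the constants as the sampling distance tends to zero.

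\paragraph{Online Continuous Control}
The closest work is~\cite{li}, whose model and algorithm we use. We know of no other proof of its theorem. Other continuous-time regret bounds, such as~\cite{basei,zhou}, concern stochastic noise and quadratic costs. Our boundedness proof is a small-gain argument in the sense of Zames~\cite{zames}, and our gradient calculation is that of Zinkevich~\cite{zinkevich}.

\section{Problem Setting}

\subsection{Continuous-time Linear Systems}
The matrices $A,B$ are known. The state $x(t)\in\mathbb{R}^{d_x}$ and the action $u(t)\in\mathbb{R}^{d_u}$ satisfy
\begin{equation}\label{eq:ode}
\dot x(t)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0 .
\end{equation}
Over a horizon $T\ge1$ a controller pays $J_T=\int_0^T c_t(x(t),u(t))\,dt$, and it sees $c_t$ after acting at time $t$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

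\subsection{Assumptions}
\begin{assumption}\label{as:dyn}
$\|A\|\le\kappa_A$, $\|B\|\le\kappa_B$, and $w$ is measurable with $\|w(t)\|\le W$.
\end{assumption}

\begin{assumption}\label{as:cost}
Each $c_t$ is convex and differentiable. If $D\ge1$ and $\|x\|,\|u\|\le D$, then
\[
\|\nabla_xc_t(x,u)\|,\ \|\nabla_uc_t(x,u)\|\le GD,\qquad
|c_t(x,u)-c_{t'}(x,u)|\le LD^2|t-t'| .
\]
\end{assumption}

These follow from the assumptions of~\cite{li}, which also bound $\dot w$ and $|c_t|$. Equation~\eqref{eq:ode} is understood almost everywhere, and we set $w=0$ after time $T$.

\subsection{Strongly Stable Policy}
\begin{definition}[\cite{li}]\label{def:stable}
A gain $K$ is $(\kappa,\gamma)$-strongly stable if $\|K\|\le\kappa$ and, for all sufficiently small $h>0$, one can write $I+h(A-BK)=PL_hP^{-1}$ with $\|L_h\|\le1-h\gamma$ and $\|P\|,\|P^{-1}\|\le\kappa$.
\end{definition}

For such $h$, all integers $j\ge0$ and all $t\ge0$, it follows that
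\begin{equation}\label{eq:decay}
\|(I+h(A-BK))^j\|\le\kappa^2(1-h\gamma)^j,\qquad
\|e^{t(A-BK)}\|\le\kappa^2e^{-\gamma t}.
\end{equation}
The second bound is the limit of the first with $h=t/j$ and $j\to\infty$.

\subsection{Regret Formulation}
Let $\cK$ be the set of $(\kappa,\gamma)$-strongly stable gains, and let $J_T(K^*)$ be the cost of the continuous feedback $u(t)=-K^*x(t)$. For an algorithm $\mathcal{A}$,
\[
\mathrm{Regret}(\mathcal{A})=J_T(\mathcal{A})-\inf_{K^*\in\cK}J_T(K^*).
\]
The constants in $O(\cdot)$ are polynomial in $\kappa_A,\kappa_B,\kappa,\gamma,1/\gamma,W,G,L$ and, as in~\cite{agarwal}, the dimension $d=\min(d_x,d_u)$. They may depend on the constants in hypotheses such as $m=\Theta(1/h)$, but not otherwise on $T$, $K^*$ or the algorithm's parameters. The dimension enters only through $\|\cdot\|_F\le\sqrt d\,\|\cdot\|$, a conversion left implicit in~\cite{li}.

\section{Algorithm Design}

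The controller uses a fixed gain $K\in\cK$ and a sampling distance $h$. As in~\cite{li}, $h$ is small enough for the factorization in Definition~\ref{def:stable} to hold for $K$. The controller learns once every $m$ samples and remembers $H$ such blocks. Put
\[
n=\lceil T/h\rceil,\quad p=\lceil n/m\rceil,\quad l=Hm,\quad \tau=mh,\quad
\rho=1-h\gamma,\quad Q=I+h(A-BK).
\]
Sample $r\in\{0,\dots,n-1\}$ belongs to block $k(r)=\lfloor r/m\rfloor$. We write $x_r=x(rh)$ and $u_r=u(rh)$, and all sequences vanish at negative indices. The learner estimates the disturbance from its own trajectory by
\begin{equation}\label{eq:what}
\hw_r=\frac{x_{r+1}-x_r}{h}-Ax_r-Bu_r .
\end{equation}

For a list of matrices $N=(N^1,\dots,N^l)$ and a sequence $z$, define
\[
(N*z)_r=h\sum_{j=1}^lN^jz_{r-j},\qquad |N|=h\sum_{j=1}^l\|N^j\|,
\qquad\text{so that}\quad \|(N*z)_r\|\le|N|\max_s\|z_s\| .
\]
For a square matrix $R$, let $\Phi_R=(I,R,\dots,R^{l-1})$ be the list of its powers.

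\begin{definition}
The disturbance-action policy with parameter $M$ plays $u_r=-Kx_r+(M*\hw)_r$. The parameter ranges over
\[
\cM=\{(M^1,\dots,M^l):\ \|M^i\|\le2\kappa^3\rho^{i-1}\text{ for each lag }i\}.
\]
\end{definition}

\begin{definition}\label{def:ideal}
The ideal state, action and costs of $M$ are
\begin{gather*}
y(M)=\Phi_Q*\big(\hw+B(M*\hw)\big),\qquad v(M)=-Ky(M)+M*\hw,\\
f_r(M)=c_{rh}\big(y_r(M),v_r(M)\big),\qquad g_k(M)=h\sum_{r:\,k(r)=k}f_r(M).
\end{gather*}
\end{definition}

Thus $y_r(M)$ is the state that the policy $M$ reaches in the sampled model if it starts from zero $l$ samples earlier.\footnote{The appendix of~\cite{li} starts $l+1$ samples earlier. Our proof applies unchanged to that convention.} The recorded sequence $\hw$ is treated as data. Hence $y$ and $v$ are affine in $M$, and $g_k$ is convex.

Let $\nabla_i$ denote the gradient in $M^i$, and let $\Pi_i$ be the Frobenius projection onto $\{X:\|X\|\le2\kappa^3\rho^{i-1}\}$.

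\begin{algorithm}[H]
\caption{The two-level controller of~\cite{li}, with optional lag weights}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $K,\kappa,\gamma,T,h,H,m$, a step size $\eta>0$, weights $\lambda_i\in[\rho^{i-1},1]$, and any $M_0\in\cM$.
\FOR{$k=0,\dots,p-1$}
  \FOR{each sample $r$ of block $k$}
    \STATE Hold the action $u_r=-Kx_r+(M_k*\hw)_r$ on $[rh,(r+1)h)$.
    \STATE Read $x_{r+1}$ and compute $\hw_r$ from~\eqref{eq:what}.
  \ENDFOR
  \STATE Set $M_{k+1}^i=\Pi_i\big(M_k^i-\eta\lambda_i\nabla_ig_k(M_k)\big)$ for $i=1,\dots,l$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\cM$ is a product set, the \emph{uniform} weights $\lambda_i=1$ give the update $M_{k+1}=\Pi_{\cM}(M_k-\eta\nabla g_k(M_k))$ of~\cite{li}. We call the weights $\lambda_i=\rho^{i-1}$ \emph{tapered}. In general we write $\Lambda=h\sum_{i=1}^l\lambda_i$.

\section{Main Result}\label{sec:main}

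\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:dyn} and~\ref{as:cost} hold. There is $h_0>0$, with $1/h_0=O(1)$, such that for $h\le h_0$ and $m=O(1/h)$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\mathrm{Regret}\le O\big(nh(1-h\gamma)^{Hm}\big)+O\Big(\frac1{\eta h}+\eta h\Lambda T\Big)+O(Th).
\end{equation}
For $m=\Theta(1/h)$ and $\eta=\Theta\big(\sqrt{m/(Th)}\big)$, the middle term is $O(H\sqrt{nh})$ with uniform weights and $O(\sqrt{nh})$ with tapered weights. If also $h=\Theta(1/\sqrt T)$ and $H=\Theta(\log T)$ with $H\ge\frac{\log T}{2\gamma\tau}$, then
\[
\mathrm{Regret}\le O(\sqrt T\log T)\ \text{ with uniform weights},\qquad
\mathrm{Regret}\le O(\sqrt T)\ \text{ with tapered weights}.
\]
\end{theorem}

\paragraph{Relation to the Original Statement}
The uniform case is Theorem~1 of~\cite{li}, whose lemmas also require $h\le h_0$. That paper abbreviates the exponent $Hm$ to $H/h$; for $m\ge1/h$ our first term is at most the printed one. There are three further differences from the printed text. Appendix~\ref{app:example} proves that each is necessary.
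\begin{enumerate}
\item[(a)] The pseudocode of~\cite{li} gives the radii of $\cM$ as $2h\kappa^3(1-\gamma)^{i-1}$. We use $2\kappa^3(1-h\gamma)^{i-1}$, as do its proofs of the transfer-matrix and diameter bounds.
\item[(b)] Our $g_k$ includes the Riemann weight $h$, which~\cite{li} omits. The stated step size requires this weight. Equivalently, one can keep the unweighted sum and multiply the step size by $h$.
\item[(c)] The middle term is printed as $O(\sqrt{nh})$, but the bound on $R_2$ proved in~\cite{li} contains a factor of order at least $H$. We display the factor $H$. It cannot be dropped for uniform weights, while tapered weights achieve the printed term with a constant independent of $H$.
\end{enumerate}

\paragraph{Challenge and Proof Sketch}
The first difficulty is a circular dependence: $\hw$ drives the learner, and the learner's motion between samples enters $\hw$. If $V$ is the largest speed of the state, one trip around this loop gives $V\le C(1+hV)$. For small $h$ this bounds $V$, and with it every other signal.

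The second difficulty is to compare a sampled, changing policy with a continuous, fixed one. Both trajectories satisfy
\[
x\approx\Phi_R*\big(\hw+B(u+Fx)\big),\qquad R\approx I+h(A-BF),
\]
for every $F\in\cK$ and with the same $\hw$. For $F=K$ this is the formula for $y(M)$ with $u+Kx$ in place of $M*\hw$. So a trajectory is close to the ideal trajectory of $M$ as soon as $u+Kx\approx M*\hw$. The learner meets this condition with its current parameter, because the parameter moves slowly. For a comparator, the choice $F=K^*$ cancels the input term and gives $x^*\approx\Phi_R*\hw$. Hence $u^*+Kx^*=(K-K^*)x^*$ meets the condition with $M^*=(K-K^*)\Phi_R$. What remains is the ordinary regret of gradient descent against $M^*$.

\section{Conclusion, Limitations and Future Directions}

One formula for the state accounts for the sampling error, the truncation, the effect of past parameters and the approximation of linear policies. The proof also shows that the slower learning clock is not needed for the rate. In~\eqref{eq:main} one may take $m=1$, $h=\Theta(1/\sqrt T)$, $H=\lceil\log T/(2\gamma h)\rceil$ and $\eta=1/(h\sqrt T)$, with the same final bounds.

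Like~\cite{li}, we assume known dynamics, a known stabilizing gain and convex costs. We have not optimized the constants, and we do not address the reinforcement learning experiments of that paper. It would be interesting to find an equally short analysis for unknown dynamics.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Throughout, $\varepsilon=h+\rho^l$ and $\delta=\eta h\Lambda$. We take $h_0\le1/(1+\kappa_A+\kappa\kappa_B+\gamma)$, so that $0<\rho<1$, and we decrease $h_0$ once more in Lemma~\ref{lem:bound}. We use the sums
\begin{equation}\label{eq:sums}
h\sum_{j\ge1}\rho^{j-1}=\frac1\gamma,\qquad
h\sum_{j>l}\rho^{j-1}=\frac{\rho^l}{\gamma},\qquad
h\sum_{j\ge1}jh\,\rho^{j-1}=\frac1{\gamma^2}.
\end{equation}
In particular, $|\Phi_Q|\le\kappa^2/\gamma$ by~\eqref{eq:decay}, and $|M|\le2\kappa^3/\gamma$ for $M\in\cM$. The three lemmas used below are stated in Appendix~\ref{app:lemmas}.

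\begin{proof}
Fix $K^*\in\cK$ with trajectory $(x^*,u^*)$, and let $(x,u)$ be the learner's trajectory.

\emph{The learner.} Fix $r<n$ and put $M=M_{k(r)}$. At most $1+j/m$ updates separate samples $r-j$ and $r$. Lemmas~\ref{lem:bound} and~\ref{lem:ogd} therefore give
\[
(u+Kx)_{r-j}-(M*\hw)_{r-j}=O\big(\tau\delta(1+j/m)\big)=O\big(\delta(1+jh)\big),\qquad 0\le j\le r .
\]
Insert this in Lemma~\ref{lem:state} with $(F,R)=(K,Q)$ and sum the errors by~\eqref{eq:sums}. Since $u_r-v_r(M)=-K(x_r-y_r(M))$, we obtain
\begin{equation}\label{eq:learner}
(x_r,u_r)=\big(y_r(M_{k(r)}),v_r(M_{k(r)})\big)+O(\varepsilon+\delta).
\end{equation}

\emph{The comparator.} Let $R=\rho\,e^{h(A-BK^*+\gamma I)}$.\footnote{The simpler choice $R=I+h(A-BK^*)$ works if Definition~\ref{def:stable} holds for $K^*$ at this $h$. The exponential avoids assuming that ``sufficiently small'' is uniform over $\cK$.} The exponential series gives $R=I+h(A-BK^*)+O(h^2)$, and~\eqref{eq:decay} gives $\|R^j\|\le\kappa^2\rho^j$. Hence $M^*=(K-K^*)\Phi_R$ belongs to $\cM$. Because $u^*+K^*x^*=0$, Lemma~\ref{lem:state} with the pair $(K^*,R)$ gives $x^*_r=(\Phi_R*\hw)_r+O(\varepsilon)$. Thus, for every $r<n$,
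\[
u^*_r+Kx^*_r=(K-K^*)x^*_r=(M^**\hw)_r+O(\varepsilon).
\]
Inserting this in Lemma~\ref{lem:state} with the pair $(K,Q)$ gives $x_r^*=y_r(M^*)+O(\varepsilon)$. Together with the last display, this yields
\begin{equation}\label{eq:comparator}
(x^*_r,u^*_r)=\big(y_r(M^*),v_r(M^*)\big)+O(\varepsilon).
\end{equation}

\emph{The costs.} By Lemma~\ref{lem:bound}, all actual and ideal states and actions lie in a ball of radius $O(1)$, and both trajectories move by $O(h)$ within a sampling interval. On that ball, $c_t(x,u)$ is $O(1)$-Lipschitz in $(t,x,u)$ by Assumption~\ref{as:cost}. So for $t\in[rh,(r+1)h)$ with $t<T$, equations~\eqref{eq:learner} and~\eqref{eq:comparator} give
\[
c_t(x(t),u(t))-c_t(x^*(t),u^*(t))=f_r(M_{k(r)})-f_r(M^*)+O(\varepsilon+\delta).
\]
Integrate over $[0,T]$. The difference of ideal costs is $O(1)$, so giving the last interval its full length $h$ changes the result by $O(h)$. By Lemma~\ref{lem:ogd},
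\[
J_T(\mathcal{A})-J_T(K^*)=\sum_{k<p}\big(g_k(M_k)-g_k(M^*)\big)+O\big(T(\varepsilon+\delta)\big)
\le O\Big(\frac1{\eta h}+T\delta+T\rho^l+Th\Big).
\]
This proves~\eqref{eq:main}, since $K^*$ was arbitrary and $T\le nh\le2T$.

For $m=\Theta(1/h)$ and $\eta=\Theta(\sqrt{m/(Th)})$ we have $\eta h=\Theta(1/\sqrt T)$, so the middle term is $O((1+\Lambda)\sqrt{nh})$. Uniform weights have $\Lambda=H\tau=O(H)$, and tapered weights have $\Lambda\le1/\gamma$. Finally, $H\ge\log T/(2\gamma\tau)$ gives $\rho^l\le e^{-\gamma\tau H}\le1/\sqrt T$, and the last two bounds follow.
\end{proof}

\section{Key Lemmas}\label{app:lemmas}

The hypotheses of Theorem~\ref{thm:main} are in force. A \emph{trajectory} is the solution $(x,u)$ of~\eqref{eq:ode} under Algorithm~\ref{alg} or under any $K^*\in\cK$. The sequence $\hw$ is always the learner's. Let $\bar w_r=\frac1h\int_{rh}^{(r+1)h}w(t)\,dt$.

The first lemma bounds all signals.

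\begin{lemma}\label{lem:bound}
For $0\le r<n$ and $t\in[rh,(r+1)h)$, every trajectory satisfies
\[
(x(t),u(t))=O(1),\qquad (x(t),u(t))=(x_r,u_r)+O(h).
\]
Moreover $\hw_r=\bar w_r+O(h)$, and $\hw_r$, $y_r(M)$ and $v_r(M)$ are $O(1)$ for all $M\in\cM$.
\end{lemma}

The second is the formula for the state. The gain $F$ in it need not be related to the policy that generated the trajectory.

\begin{lemma}\label{lem:state}
Suppose that $\|F\|\le\kappa$, $R=I+h(A-BF)+O(h^2)$, and $\|R^j\|\le\kappa^2\rho^j$ for all $j\ge0$. Then every trajectory satisfies
\[
x_r=\Big(\Phi_R*\big(\hw+B(u+Fx)\big)\Big)_r+O(\varepsilon),\qquad 0\le r<n .
\]
\end{lemma}

The third is the usual guarantee for gradient descent, applied to one lag at a time.

\begin{lemma}\label{lem:ogd}
The iterates satisfy $|M_{k+1}-M_k|=O(\tau\delta)$, and for every $M^*\in\cM$,
\[
\sum_{k<p}\big(g_k(M_k)-g_k(M^*)\big)\le O\Big(\frac1{\eta h}+T\delta\Big).
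\]
\end{lemma}

\section{The Evolution of the State}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Consider the learner, and let $V$ be the essential supremum of $\|\dot x\|$ on $[0,nh]$. It is finite, because~\eqref{eq:ode} is linear, $w$ is bounded and $u$ takes finitely many values. On the $r$th sampling interval, $u$ is constant and $\|x(t)-x_r\|\le hV$. Integrating~\eqref{eq:ode} over that interval gives
\[
\|\hw_r-\bar w_r\|=\Big\|\frac1h\int_{rh}^{(r+1)h}A\big(x(t)-x_r\big)\,dt\Big\|\le\kappa_AhV .
\]
So $\hw_r$ and $a_r=(M_{k(r)}*\hw)_r$ are $O(1+hV)$. Equation~\eqref{eq:what} says exactly that
\[
x_{r+1}=Qx_r+h(\hw_r+Ba_r).
\]
By~\eqref{eq:decay} and~\eqref{eq:sums}, $x_r$ is then $O(1+hV)$, and so are $u_r=-Kx_r+a_r$ and $x(t)$. Now~\eqref{eq:ode} gives $V\le C(1+hV)$ for a constant $C=O(1)$. Requiring $h_0\le1/(2C)$ yields $V\le2C$. This proves the claims about the learner and about $\hw$. The bounds on $y(M)$ and $v(M)$ follow from $|\Phi_Q|,|M|=O(1)$.

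For a comparator, $x^*(t)=\int_0^te^{(t-s)(A-BK^*)}w(s)\,ds$ has norm at most $\kappa^2W/\gamma$ by~\eqref{eq:decay}. Hence $u^*=-K^*x^*$, $\dot x^*$ and $\dot u^*$ are $O(1)$ as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:state}]
Put $z=\hw+B(u+Fx)$. By Lemma~\ref{lem:bound}, $z_s=O(1)$, and integrating~\eqref{eq:ode} over one sampling interval gives
\[
x_{s+1}=x_s+h(Ax_s+Bu_s+\hw_s)+O(h^2)=Rx_s+h\big(z_s+O(h)\big).
\]
Since $x_0=0$, we get $x_r=h\sum_{j=1}^rR^{j-1}\big(z_{r-j}+O(h)\big)$. By~\eqref{eq:sums}, the error terms contribute $O(h)$ and the terms with $j>l$ contribute $O(\rho^l)$. The remaining terms form $(\Phi_R*z)_r$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ogd}}

\begin{proof}
Adding $E$ to $M$ changes the affine functions $y_r(M)$ and $v_r(M)$ by $O(|E|)$. If $E$ is supported on lag $i$, then $|E|\le h\|E^i\|_F$. The chain rule, Lemma~\ref{lem:bound} and Assumption~\ref{as:cost} thus give $\|\nabla_if_r\|_F=O(h)$ on $\cM$. A block has at most $m$ samples, so
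\[
\|\nabla_ig_k(M_k)\|_F=O(\tau h).
\]
As $\Pi_i$ is nonexpansive, $|M_{k+1}-M_k|\le h\sum_i\eta\lambda_i\,O(\tau h)=O(\tau\delta)$.

Let $\Delta_k=M_k-M^*$. Nonexpansiveness also gives
\[
\|\Delta_{k+1}^i\|_F^2\le\|\Delta_k^i\|_F^2-2\eta\lambda_i\langle\nabla_ig_k(M_k),\Delta_k^i\rangle+\eta^2\lambda_i^2\,O(\tau^2h^2).
\]
Divide by $2\eta\lambda_i$ and sum over $k$ and $i$. By convexity of $g_k$,
\[
\sum_{k<p}\big(g_k(M_k)-g_k(M^*)\big)\le\sum_{i=1}^l\frac{\|\Delta_0^i\|_F^2}{2\eta\lambda_i}+O(p\tau^2\delta).
\]
We have $\|\Delta_0^i\|_F^2\le16d\kappa^6\rho^{2(i-1)}$ and $\lambda_i\ge\rho^{i-1}$, so the sum on the right is at most $8d\kappa^6/(\gamma\eta h)$. Also $\tau=O(1)$ and $p\tau\le nh+\tau=O(T)$, so the last term is $O(T\delta)$.
\end{proof}

\section{Necessity of the Corrections}\label{app:example}

This section justifies items (a)--(c) of Section~\ref{sec:main}. It is not used in the proof of Theorem~\ref{thm:main}.

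Take the scalar system $A=-1$, $B=0$ with $\kappa=\gamma=1$, so that $\cK=[-1,1]$. Choose a smooth function $x$ with $x(0)=0$ and $x(t)=1$ for $t\ge1$, and let $w=\dot x+x$. Then $w$ and $\dot w$ are continuous and bounded, and $x$ is the state under every policy. Run Algorithm~\ref{alg} with $K=0$, $M_0=0$, uniform weights, an integer horizon $T$, and
\[
h=1/m=\Theta(1/\sqrt T),\qquad m\ge2,\qquad H=\lceil\log T\rceil .
\]
The step size stated in the theorem is then $\eta=\Theta(1)$. We have $\hw_r=1$ for $r\ge m$. Hence, for $rh\ge H+1$ and $M\in\cM$,
\[
y_r(M)=1-\rho^l\ge\tfrac12,\qquad v_r(M)=h\sum_iM^i\in[-2,2].
\]

\paragraph{The Radii}
The printed radii sum to $2h$, so they force $|u(t)|\le2h^2\le\frac12$ for $t\ge H+1$. For the cost $(u-x)^2$ the learner then pays $\Omega(T)$, while $K^*=-1$ pays nothing. This proves (a).

\paragraph{The Step Size and the Factor $H$}
Let $\varphi(z)=z^2/2$ for $|z|\le1$ and $\varphi(z)=|z|-\frac12$ otherwise. Let $\theta(t)=\sin\pi(t-H-1)$ for $t\ge H+1$ and $\theta(t)=0$ before, and put
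\[
c_t(x,u)=\varphi\big(6x+\theta(t)u\big).
\]
Since $0\le\varphi(z)\le z^2/2$ and $|\varphi'(z)|\le|z|$, these convex costs satisfy all the assumptions of~\cite{li}.

The gradients $\nabla_ig_k$ vanish for $k\le H$. From time $H+1$ on, every actual or ideal argument of $\varphi$ is at least $1$, where $\varphi'=1$. Therefore, for $q\ge0$,
\[
\nabla_ig_{H+1+q}=(-1)^q\sigma h,\qquad
\sigma=\frac1m\sum_{s<m}\sin\frac{\pi s}{m}=\frac1m\cot\frac{\pi}{2m}\ge\frac12 .
\]
Fix a lag $i$ and put $z_q=M^i_{H+1+q}$. Then $z_0=0$, and $z_{q+1}$ is the projection of $z_q-(-1)^q\sigma\eta h$ onto $[-2\rho^{i-1},2\rho^{i-1}]$. If $q$ is even and $z_q\ge0$, then
\[
z_q-z_{q+1}\ge\min(\sigma\eta h,2\rho^{i-1}),\qquad z_{q+1}\ge-\sigma\eta h,
\]
and so $z_{q+2}\ge0$. By induction these inequalities hold for all even $q$. Comparing with $K^*=0$ and pairing consecutive blocks, we find for every $\eta>0$ that
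\[
\mathrm{Regret}\ge\int_0^T\theta(t)u(t)\,dt
=\frac{2h}{\pi}\sum_{i=1}^l\sum_{q=0}^{T-H-2}(-1)^qM^i_{H+1+q}
\ge\frac1\pi\Big\lfloor\frac{T-H-1}2\Big\rfloor\,h\sum_{i=1}^l\min(\eta h,\rho^{i-1}).
\]
Note that $\rho^{i-1}\ge4^{-ih}$, because $h\le\frac12$.

Omitting the weight $h$ from $g_k$ amounts to replacing $\eta h$ in this bound by $\eta=\Theta(1)$. The first $m$ lags then give regret $\Omega(T)$, which proves (b).

With the weight included, $\eta h=\Theta(1/\sqrt T)$, and $\Omega(m\log T)$ lags have $\rho^{i-1}\ge1/\sqrt T$. The regret is then $\Omega(\sqrt T\log T)$, whereas the printed bound without the factor $H$ would give $O(\sqrt T)$. This proves (c), and shows that the rate in Theorem~\ref{thm:main} is sharp for uniform weights at the stated step size.

\end{document}
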